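# Graph Clustering without Edge Density Signals: Sharp Thresholds for Many Clusters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many edges are needed to find $k\to\infty$ clusters from vertex popularity patterns. We work in the Popularity-Adjusted Block Model (PABM) with average degree $d$ and unobserved i.i.d. popularities of mean one and variance $\sigma^2$. The optimal misclassification rate drops from $1-o(1)$ to $o(1)$ at
$$d_{\rm IT}=\sqrt{\frac{2k\log k}{(1+\sigma^2)\log(1+\sigma^2)-\sigma^2}},$$
and we find its exact exponent above this threshold. Clustering is therefore possible with far fewer edges than the model has parameters, while the known-popularity exponent of Dreveton, Liu, Grossglauser and Thiran is attained if and only if $d/k\to\infty$. We also locate the computational threshold. For $\log n\ll k\le n^{1/2-\varepsilon}$, a spectral algorithm with $k$ eigenvectors succeeds above $d=k/\sigma^2$, and polynomials of degree $n^{\Omega(1)}$ fail below it. For $k\ge\sqrt n$, this threshold saturates at $n^{1/2+o(1)}$.

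## 1 Introduction

Most guarantees for graph clustering assume that clusters differ in edge density. Dreveton, Liu, Grossglauser and Thiran [1] showed that this assumption can be dropped, because the way individual vertices distribute their edges can also reveal the clusters. Their analysis treats a fixed number of clusters, and their estimator is given the popularity of every vertex in every cluster. This leaves a basic question open: *how many edges does it take to find clusters from popularity patterns that are themselves hidden?*

**Block models with hidden popularities.** In PABM [2], vertex $i$ has a label $z_i\in[k]$ and a popularity $\lambda_{ia}$ in each cluster $a$. Vertices $i$ and $j$ are joined with probability proportional to $\lambda_{iz_j}\lambda_{jz_i}$. We draw the popularities independently, as in the heterogeneous experiments of [1], and reveal only the graph.

There are $nk$ unknown popularities and about $nd/2$ edges. When $d\ll k$, a typical vertex has no neighbour in its own cluster, and its popularities cannot be estimated. One might expect clustering to be impossible in this regime.

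**Optimal error rate: a square-root law.** We prove instead that the transition occurs at $d_{\rm IT}\asymp\sqrt{k\log k}$. Below it, every estimator misclassifies almost all vertices. Above it, the optimal error is $e^{-(1+o(1))\mathcal E_n}$ for an explicit $\mathcal E_n\asymp\min(d,d^2/k)$. Neither the threshold nor the exponent changes if intra-cluster edges are made more likely by a constant factor.

For comparison, take a stochastic block model (SBM) whose intra- and inter-cluster densities have ratio $1+\sigma^2$. Its first-moment threshold is asymptotically $d_{\rm IT}^2$, and degree of order $k\log k$ is necessary [6]. Popularity patterns thus need only the square root of the degree that this density contrast needs.

**Spectral clustering and efficient algorithms.** The edge probability matrix of PABM can have rank $k^2$, and existing spectral methods use that many eigenvectors [1, 4, 5]. We show that $k$ eigenvectors suffice once $d$ exceeds $d_{\rm KS}=k/\sigma^2$. This is the square root of the Kesten–Stigum threshold of the same SBM. We prove a matching lower bound for low-degree polynomials.

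Section 2 gives the statistical results and Section 3 the computational ones. Section 4 discusses related work, and Section 5 concludes. The proofs are in the appendices.

**Notations.** We write $f\ll g$ for $f=o(g)$, and "w.h.p." for "with probability $1-o(1)$". We set $\mathrm{kl}(y,x)=y\log(y/x)-y+x$. Constants $c,C>0$ may change between occurrences and depend only on the fixed quantities in the hypotheses. Further dependence is shown by a subscript.

## 2 Optimal Error Rate with Hidden Popularities

### 2.1 Model Definition and Parameter Space

Let $\nu$ be a distribution on $[\lambda_-,\lambda_+]\subset(0,\infty)$ with mean $1$ and variance $\sigma^2>0$. The entries of $\Lambda=(\lambda_{ia})_{i\in[n],a\in[k]}$ are i.i.d. from $\nu$. Given $\Lambda$ and $z\in[k]^n$, the adjacency matrix $A$ is symmetric with zero diagonal, and has independent entries above the diagonal:
$$A_{ij}\sim\mathrm{Ber}(P_{ij}),\qquad P_{ij}=\rho\,\lambda_{iz_j}\lambda_{jz_i}B_{z_iz_j}.$$
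Here $B_{aa}=p_0>0$, $B_{ab}=1$ for $a\ne b$, and $P_{ii}=0$. If $p_0=1$, every pair is an edge with probability exactly $\rho$, whatever its labels. We write
$$d=n\rho,\qquad m=n/k,\qquad \mu=d/k,\qquad \tau=d^2/k,\qquad \kappa=1+\sigma^2 .$$

**Assumption 1.** The parameters $\nu$ and $p_0$ are fixed, while $k\to\infty$, $m\to\infty$ and $\rho\to0$.

Let $\Gamma_a=\{i:z_i=a\}$ and $\epsilon_n=1/\log\min(k,m)$. Let $\mathcal Z_n$ be the set of labelings with $\big||\Gamma_a|-m\big|\le\epsilon_nm$ for all $a$. Let $\mathrm{loss}(z,\hat z)$ be the fraction of misclassified vertices, minimized over permutations of the labels. The optimal error rate is
$$R_n=\inf_{\hat z}\max_{z\in\mathcal Z_n}\mathbb E\,\mathrm{loss}(z,\hat z(A)),$$
where the expectation is over $\Lambda$ and $A$. Estimators may use $k$, $d$ and $\nu$, but not $\Lambda$.

### 2.2 The Threshold and the Error Exponent

A vertex has about $\kappa\tau$ paths of length two to its own cluster, and about $\tau$ to any other. Each path is shared by two endpoints. This suggests comparing $h\tau/2$ with the entropy $\log k$ of a label, where $h=\mathrm{kl}(\kappa,1)$. We therefore define
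$$d_{\rm IT}=\sqrt{2k\log k/h}.$$

**Assumption 2.** We have $\liminf d/d_{\rm IT}>1$ and $\mu\to\mu_0\in[0,\infty]$.

The second condition can always be arranged by passing to subsequences.

Let $\lambda\sim\nu$. For $0<\mu_0<\infty$, let $D\sim\mathrm{Poisson}(\mu_0\lambda)$ given $\lambda$, and set $\hat\lambda=\mathbb E[\lambda\mid D]$. For $\mu_0=\infty$, set $\hat\lambda=\lambda$. Let $\gamma=\gamma(\mu_0)=\mathbb E\sqrt{\hat\lambda}$. Then $\gamma<1$, since $\hat\lambda$ has mean one and is not constant. With $\psi(t)=\kappa+t-(1+t)\kappa^{1/(1+t)}$, define
$$\mathcal E_n=\begin{cases}\displaystyle\max_{0\le t\le1}\{\tau\psi(t)-t\log k\}&\text{if }\mu_0=0,\\[2mm]-k\log\mathbb E\,e^{-\mu(1-\gamma^2)\lambda}&\text{if }\mu_0>0.\end{cases}$$
For $y=\kappa^{1/(1+t)}$, direct computation gives
$$\psi(t)=\mathrm{kl}(y,\kappa)+t\,\mathrm{kl}(y,1),\qquad\psi'(t)=\mathrm{kl}(y,1).\tag{1}$$
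In particular $\psi(0)=0$ and $\psi'(0)=h$. Hence $\mathcal E_n\asymp\min(d,\tau)\to\infty$ under Assumption 2.

### 2.3 Main Result: Sharp Threshold and Optimal Error Rate

**Theorem 1 (Lower bound).** *Suppose Assumption 1 holds.*

*(i) If $\limsup d/d_{\rm IT}<1$, then $R_n\to1$.*

*(ii) Under Assumption 2, $R_n\ge e^{-(1+o(1))\mathcal E_n}$.*

**Theorem 2 (Achievability).** *Under Assumptions 1 and 2, $R_n\le e^{-(1-o(1))\mathcal E_n}$. In particular, $R_n\to0$.*

The estimator first searches for sets of about $m$ vertices whose members have unusually many common neighbours. It then assigns each vertex to one of these sets by a vote among its neighbours.

The first stage does not rely on the form of PABM. Its proof gives vanishing error above $d_{\rm IT}$ for any deterministic $P$ with entries $O(\rho)$ such that, uniformly over $i\ne j$,
$$(P^2)_{ij}=\big(1+\sigma^2\mathbf 1\{z_i=z_j\}+o(1)\big)\,d^2/n.\tag{2}$$

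### 2.4 Recovering the Known-Popularity Rate

The rate of [1] is $n^{-1}\sum_ie^{-\mathrm{Chernoff}(i,z)}$. In the present model, the law of large numbers gives
$$\mathrm{Chernoff}(i,z)\sim\mu\,(1-\gamma(\infty)^2)\sum_a\lambda_{ia}.$$
Averaging the exponential of minus this expression over row $i$ of $\Lambda$ gives $e^{-\mathcal E_n}$ with $\mu_0=\infty$. Hiding the popularities therefore costs nothing when $d\gg k$.

When $0<\mu_0<\infty$, Jensen's inequality gives $\gamma(\mu_0)>\gamma(\infty)$, so the exponent loses a constant factor. When $\mu_0=0$, it loses a diverging factor.

**Example 1.** If $\sqrt{k\log k}\ll d\ll k$, then $\mathcal E_n\sim(\sqrt{1+\sigma^2}-1)^2d^2/k$.

**Example 2.** Let $k=n^{\alpha+o(1)}$ with $0<\alpha<1$, and let $d^2=\beta k\log n$. The optimal expected number of misclassified vertices tends to $0$ if $\beta>\min_{0<t\le1}(1+\alpha t)/\psi(t)$. It tends to infinity under the reverse strict inequality.

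## 3 Clustering in Polynomial Time

**Theorem 3 (Low-degree lower bound).** *Let $p_0=1$ and $k\to\infty$, and let the labels be i.i.d. uniform. Put $x=\mathbf 1\{z_1=z_2\}-1/k$. For every $\varepsilon>0$ there is $\delta>0$ such that the following holds. If*
$$d\le\min\{(1-\varepsilon)d_{\rm KS},\ n^{1/2-\varepsilon}\},$$
*then for large $n$ every polynomial $f$ of degree at most $n^\delta$ satisfies*
$$|\mathbb E[xf(A)]|\le n^{-1/4}\sqrt{\mathbb Ex^2\;\mathbb Ef(A)^2}.$$

**Theorem 4 (Efficient achievability).** *Suppose Assumption 1 holds and $k\gg\log n$. If $d\ge(1+\varepsilon)d_{\rm KS}$ for a fixed $\varepsilon>0$, or if $d\gg\sqrt{n\log n}$, then a polynomial-time algorithm has expected loss $o(1)$, uniformly over $\mathcal Z_n$.*

Independent uniform labels lie in $\mathcal Z_n$ w.h.p. when $m\ge\log^4n$, so the two theorems then apply to the same distribution.

The proof of Theorem 4 explains why few eigenvectors matter. At $d\asymp k$, with $k\le n^{0.6}$, only $2k$ eigenvalues of $P-\rho\mathbf 1\mathbf 1^\top$ are comparable to the noise level $\sqrt d$. Half of them are positive, and these suffice.

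## 4 Related Work

**Clustering in PABM.** Noroozi, Rimal and Pensky [3] allow $k$ to grow. They fit the whole matrix $P$, and their estimation bound is informative only if $d\gg k$. Spectral methods with $k^2$ eigenvectors are analysed in [4, 5]. We know of no earlier sharp threshold for PABM with growing $k$, and no recovery guarantee for $d\ll k$.

**Many clusters in other models.** For SBM, see [6] for information-theoretic bounds, [7, 8] for optimal rates, and [9] for the Kesten–Stigum bound with growing $k$.

The closest analogue of our results concerns high-dimensional Gaussian mixtures. There, Lesieur et al. [10] predicted a gap between the scales $\sqrt{k\log k}$ and $k$. Even, Giraud and Verzelen [11] proved the statistical threshold up to constants, and the low-degree threshold, including its saturation, up to logarithms. Sharp exponents with unknown centres appear in [12, 13]. These results do not transfer to our sparse graphs, where the constants come from Poisson large deviations.

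**Techniques.** We borrow the following ideas:

- the first-moment search from [6];
- the reduction to one vertex from [7, 1], and leave-one-out refinement from [8];
- the form of the exponent for $\mu_0=0$ from Gallager [14];
- dual certificates from [15], cumulant-type recursions from [16], and the counting of label coincidences from [11];
- sample splitting from [17], and the resolvent analysis of outliers from [18].

## 5 Conclusion

Popularity patterns reveal $k$ clusters exactly above degree $d_{\rm IT}\asymp\sqrt{k\log k}$, and a bounded density contrast does not move this threshold. Efficient recovery appears to need degree about $\min(k,\sqrt n)$. Our evidence for hardness is the low-degree bound, which does not cover all algorithms.

We assumed nearly equal cluster sizes and bounded i.i.d. popularities with a known law. Removing these assumptions, estimating $k$, and extending Theorem 4 to $k=O(\log n)$ are natural next problems.

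## A Overview of the Proofs and Common Lemmas

### A.1 Overview

One counting estimate, Lemma 6, gives both sides of the threshold. Above $d_{\rm IT}$, it shows that every set that looks like a cluster is close to one. Below $d_{\rm IT}$, it shows that knowing a constant fraction of a cluster would shorten its description by more than the mutual information allows. The exponent comes from a test on a single vertex, controlled by Lemma 7.

Throughout Appendices A–C we have $\tau\ge c\log k$, and all estimates are uniform over $z\in\mathcal Z_n$.

### A.2 Counting Dense Sets

For $S\subset[n]$, let $D_v(S)$ be the number of neighbours of $v$ in $S$. Put
$$w=\frac{\tau m}2=\frac{n\mu^2}2,\qquad q(S)=\sum_a\frac{|S\cap\Gamma_a|^2}{m^2},\qquad W(S)=\sum_{\{i,j\}\subset S}\sum_vP_{iv}P_{jv}.$$

**Lemma 5.** *Fix $\delta>0$. With probability at least $1-e^{-c_\delta n}$, every $S$ with $|S|\le2m$ satisfies*
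$$\big|W(S)-w\big(|S|^2/m^2+\sigma^2q(S)\big)\big|\le\delta w.$$

*Proof.* If $z_v\notin\{z_i,z_j\}$, then $\mathbb EP_{iv}P_{jv}=\rho^2(1+\sigma^2\mathbf 1\{z_i=z_j\})$. Only $O(m)$ vertices $v$ are excluded, so $\mathbb EW(S)$ has the stated value up to $o(w)$.

Changing $\lambda_{va}$ changes $W(S)$ by at most
$$\frac{Cw}n\Big(\frac{|S\cap\Gamma_a|}m+\mathbf 1\{v\in S\}\Big).$$
The squares of these bounds sum to $O(w^2/n)$. Apply the bounded differences inequality and a union bound over the $e^{O(m\log k)}=e^{o(n)}$ sets. ∎

Let $L=\lceil\mu^2\min(k,1/\rho)^{1/2}\rceil$ and $u=w/L$. Then $\mu^2/L\to0$, and $L=1$ if $\tau=O(\log k)$. If $L>1$, then
$$u\ge\tfrac n4\max(k^{-1/2},\rho^{1/2})\gg m\log k+d.\tag{3}$$
In all cases, $cm\log k\le u\le n$ and $u\gg m+\log k+\min(d,\tau)$. Define
$$T(S)=\sum_{v\notin S}\min\Big\{\binom{D_v(S)}2,L\Big\},\qquad G=m\log k-hu.$$
Fix a small $\eta>0$. Call $S$ a *candidate* if $\big||S|-m\big|\le\epsilon_nm+1$. Call a candidate *dense* if $T(S)\ge(\kappa-\eta)w$.

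**Lemma 6.** *There is an event $\mathcal B$ of probability at least $1-e^{-c_\eta u}$ on which:*

*(a) $|T(U)-\kappa wq(U)|\le\eta^2w$ for every subset $U$ of a cluster;*

*(b) $\sum_{S\text{ dense}}e^{-(1-q(S))G}\le e^{C\eta u}$.*

*Proof.* Condition on a $\Lambda$ satisfying Lemma 5 with $\delta=\eta^2/2$. Each $T(S)$ is now a sum of independent variables in $[0,L]$.

(a) Let $X=\binom{D}2$ with $D=D_v(U)$. Then
$$X\mathbf 1\{X>L\}\le\frac{X(X-1)}L=\frac6L\Big[\binom D3+\binom D4\Big].$$
So truncation changes the mean of $T(U)$ by $O(n(\mu^3+\mu^4)/L)=o(w)$. Omitting the vertices $v\in U$ changes it by $O(m\mu^2)=o(w)$. Thus $\mathbb ET(U)=W(U)+o(w)$. Bernstein's inequality gives failure probability $e^{-c_\eta u}$ for each $U$, and there are at most $k4^m=e^{o(u)}$ such sets.

(b) Fix a candidate $S$ and write $q=q(S)$. Let $U_1,\dots,U_j$ be those intersections $S\cap\Gamma_a$ that have size at least $\eta m$. Then $j\le2/\eta$ and $q-2\eta\le\sum_lq(U_l)\le q$.

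Define $T'(S)$ like $T(S)$, but count only those pairs of neighbours of $v$ that do not lie in a single $U_l$. Then $T(S)\le T'(S)+\sum_lT(U_l)$. If (a) holds and $S$ is dense, it follows that
$$T'(S)\ge\kappa(1-q)w-3\eta w.$$
On the other hand, Lemma 5 gives
$$\mathbb ET'(S)\le W(S)-\sum_lW(U_l)\le(1-q)w+C\eta w.$$
By convexity, $\mathbb E\kappa^{T'/L}\le\exp((\kappa-1)\mathbb ET'/L)$. Markov's inequality gives
$$\mathbb P(S\text{ is dense and (a) holds})\le e^{-(1-q)hu+C\eta u}.$$
The sum in (b), restricted to the event (a), therefore has mean at most $e^{C\eta u}\sum_Sk^{-(1-q(S))m}$, where $S$ runs over candidates.

If $S$ has $r$ vertices outside $\bigcup_lU_l$, then $q(S)\le1-r/m+3\eta$. The sets $U_l$ can be chosen in at most $(k4^m)^{2/\eta}=e^{o(u)}$ ways. Since $\sum_r\binom nrk^{-r}\le e^m$, we obtain
$$\sum_Sk^{-(1-q(S))m}\le e^{o(u)}k^{3\eta m}e^m\le e^{C\eta u}.$$
A second application of Markov's inequality proves (b). ∎

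### A.3 The Graph Seen from One Vertex

Fix a vertex $i$. Whenever a vertex is fixed in this way, we remove it from its cluster. Write $A^{-i}$ for the graph without $i$, and set
$$D_{vb}=D_v(\Gamma_b),\qquad\bar\lambda_{bb'}=\frac1m\sum_{l\in\Gamma_b}\lambda_{lb'},\qquad\theta_i=\frac1k\sum_b\lambda_{ib}.$$
For $0<\mu_0<\infty$, let $\varphi(r)=\mathbb E[\lambda^{r+1}e^{-\mu_0\lambda}]/\mathbb E[\lambda^re^{-\mu_0\lambda}]$, so that $\hat\lambda=\varphi(D)$. For $\mu_0=\infty$, let $\varphi(r)$ be $r/\mu$ clipped to $[\lambda_-,\lambda_+]$. In both cases $\varphi$ takes values in $[\lambda_-,\lambda_+]$ and is $(C/\mu)$-Lipschitz on the integers.

**Lemma 7.** *Fix $a\ne b$ and $\delta>0$, and condition on row $i$ of $\Lambda$. The following statements hold outside an event of probability $e^{-\Omega(n\min(1,\mu))}$.*

*(a) If $\mu_0>0$, $f$ is a fixed continuous function, and $\hat\lambda'$ is an independent copy of $\hat\lambda$, then*
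$$\Big|\rho\sum_{v\ne i}\lambda_{iz_v}f\big(\lambda_{va},\varphi(D_{va}),\varphi(D_{vb})\big)-d\,\theta_i\,\mathbb Ef(\lambda,\hat\lambda,\hat\lambda')\Big|\le\delta d.$$

*(b) If $\mu_0=0$, then $\rho\sum_{v\ne i}\lambda_{iz_v}\lambda_{va}\mathbf 1\{D_{vb'}\ge1\}$ is within $\delta\tau$ of $\kappa\tau\theta_i$ for $b'=a$, and of $\tau\theta_i$ for $b'=b$.*

*Proof.* The average $k^{-1}\sum_{b'}(|\bar\lambda_{ab'}-1|+|\bar\lambda_{bb'}-1|)$ has mean $o(1)$. It depends on $O(n)$ entries, each with influence $O(1/n)$. So it is below any fixed positive number outside an event of probability $e^{-\Omega(n)}$.

Condition on the rows of $\Lambda$ in $\Gamma_a\cup\Gamma_b$. These vertices contribute $O(\mu)=o(\min(d,\tau))$ to the sums. Over the other $v$, all the pairs $(\lambda_{va},D_{va})$ and $(\lambda_{vb},D_{vb})$ are independent. Given $\lambda_{vb}$, the count $D_{vb}$ is a sum of independent Bernoulli variables with parameters $O(\rho)$ and total mean $\mu\lambda_{vb}\bar\lambda_{bz_v}$. The same holds for $a$.

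If $\mu_0>0$, then $(\lambda_{vb},\varphi(D_{vb}))$ converges in law to $(\lambda,\hat\lambda)$ as $n\to\infty$ and $\bar\lambda_{bz_v}\to1$. This is Poisson approximation for $\mu_0<\infty$, and Chebyshev's inequality for $\mu_0=\infty$. If $\mu_0=0$, then
$$\mathbb E[\lambda_{va}\mathbf 1\{D_{vb'}\ge1\}]=\mu\bar\lambda_{b'z_v}\mathbb E[\lambda_{va}\lambda_{vb'}]+O(\mu^2).$$
Since $n^{-1}\sum_v\lambda_{iz_v}=\theta_i+o(1)$, the conditional means are as claimed. Bernstein's inequality finishes the proof. ∎

We also use the following form of Bayes' rule. Let $v\notin\Gamma_b$ and $J\subset\Gamma_b$. Suppose that the $\lambda_{lz_v}$, $l\in J$, are known, and that $D$ of the pairs $\{v,l\}$, $l\in J$, are edges. The posterior of $\lambda_{vb}$ given these pairs is proportional to
$$x^D\prod_{l\in J:\,A_{vl}=0}(1-\rho x\lambda_{lz_v})\;\nu(dx).\tag{4}$$
If $\mu\to0$, its mean is $1+O(\mu)$ for $D=0$, and $\kappa+O(\mu)$ for $D=1$. More precisely, for $J=\Gamma_b$ and $D=0$, the mean is $1-\sigma^2\mu\bar\lambda_{bz_v}+O(\mu^2)$.

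## B Proof of Theorem 1

### B.1 Below the Threshold

Deleting edges independently lowers $d$. We may therefore assume $d=(1-\varepsilon)d_{\rm IT}$ for a fixed $\varepsilon\in(0,1)$. Then $\mu\to0$, $L=1$ and $G\asymp w$ is positive. Draw $z$ uniformly among the labelings with prescribed cluster sizes in $\{\lfloor m\rfloor,\lceil m\rceil\}$.

**Lemma 8.** *The mutual information satisfies $I(z;A)\le(h+o(1))kw$.*

*Proof.* It suffices to bound, for each $z$, the Kullback–Leibler divergence of the law of $A$ from the Erdős–Rényi law with parameter $\rho$. Order the vertex pairs and use the chain rule. For bounded $x$,
$$\mathrm{KL}(\mathrm{Ber}(\rho x)\,\|\,\mathrm{Ber}(\rho))=\rho\,\mathrm{kl}(x,1)+O(\rho^2(x-1)^2).$$
Intra-cluster pairs thus contribute $O(nm\rho)=o(kw)$ in total.

Consider $e=\{i,j\}$ with $z_i=a\ne b=z_j$. By convexity, its term can only increase if we also condition on all of $\Lambda$ except $\lambda_{ib}$ and $\lambda_{ja}$. These two entries are then independent, with posteriors of the form (4).

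Let $r_e$ be the number of earlier pairs that join $i$ to $\Gamma_b$ or $j$ to $\Gamma_a$. The conditional probability of the edge $e$ is $\rho x$, where:

- $x=1+O(\mu)$ if none of these pairs is an edge;
- $x=\kappa+O(\mu)$ if exactly one is an edge, which has probability at most $r_e\rho$;
- $x=O(1)$ otherwise, which has probability $O(\mu^2)$.

The term of $e$ is therefore at most $(h+o(1))\rho^2r_e+O(\rho\mu^2)$. Finally, $\sum_er_e\le n\sum_a\binom{|\Gamma_a|}2\sim n^2m/2$. We have $\rho^2n^2m/2=kw$ and $n^2\rho\mu^2=2\mu kw=o(kw)$. ∎

Since $H(z)\ge n\log k-O(n)$, Lemma 8 gives
$$\frac1k\sum_aH(\Gamma_a\mid A)\ge\frac1kH(z\mid A)\ge G-o(w).\tag{5}$$

Fix $\delta>0$ and an estimator with clusters $\hat\Gamma_b$. As we bound a Bayes risk, we may take it to be deterministic. Let $U_a$ be a largest set of the form $\Gamma_a\cap\hat\Gamma_b$ with $|\hat\Gamma_b|\le m/\delta$. Given $A$, it takes at most $k2^{m/\delta}$ values, so $H(U_a\mid A)=o(w)$.

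On $\mathcal B$, the cluster $\Gamma_a$ is a dense set containing $U_a$. Any such set has $q(S)\ge|U_a|^2/m^2$. By Lemma 6(b), the number of such sets is at most
$$\exp\big((1-|U_a|^2/m^2)G+C\eta w\big).$$
Off $\mathcal B$, an event of probability $o(1)$, there are $e^{O(w)}$ possibilities for $\Gamma_a$. Conditioning on $U_a$ and on the indicator of $\mathcal B$ yields
$$H(\Gamma_a\mid A)\le G\big(1-\mathbb E|U_a|^2/m^2\big)+C\eta w+o(w).$$
Comparing with (5) and letting $\eta\to0$ shows that $k^{-1}\sum_a\mathbb E|U_a|^2/m^2\to0$. Hence $\sum_a\mathbb E|U_a|=o(n)$.

At most $\delta k$ estimated clusters are larger than $m/\delta$. Under any matching of labels, at most $\sum_a|U_a|+\delta k(m+1)$ vertices are therefore correct. Since $\delta$ is arbitrary, part (i) follows. ∎

### B.2 Reduction to the Genie-Aided Problem

Now suppose Assumption 2 holds. In a labeling with sizes in $\{\lfloor m\rfloor,\lceil m\rceil\}$, freeze $\lceil(1-\epsilon_n/4)m\rceil$ vertices of each cluster. Between $\epsilon_nn/8$ and $\epsilon_nn/4$ vertices remain free. Draw $z$ uniformly from the set $\mathcal Z'$ of labelings in $\mathcal Z_n$ that respect the frozen labels.

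On $\mathcal Z'$, the loss equals the normalized Hamming distance, because more than half of each cluster is frozen. Replacing an estimator by its nearest point in $\mathcal Z'$ at most doubles its loss.

For a free vertex $i$, given all other labels, $z_i$ is uniform on the set $\mathcal H$ of clusters that have room for it. A full cluster has at least $\epsilon_nm$ free vertices, so $|\mathcal H|\ge3k/4$. Thus $R_n$ is at least $\epsilon_n/16$ times the smallest Bayes error of such a one-vertex problem. Since $\log(1/\epsilon_n)=o(\mathcal E_n)$, it suffices to bound this error below by $e^{-(1+o(1))\mathcal E_n}$.

### B.3 The Case $\mu_0>0$

Fix distinct $a,b\in\mathcal H$. Reveal $A^{-i}$ and all of $\Lambda$, except for the entries $\lambda_{va},\lambda_{vb}$ with $v\notin\Gamma_a\cup\Gamma_b\cup\{i\}$. The law of the revealed data does not depend on $z_i$. The hidden entries are conditionally independent, with posteriors (4). Call their means $\ell_{va}$ and $\ell_{vb}$.

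We have $\ell_{vb}-\varphi(D_{vb})\to0$ in probability, and likewise for $a$. For $\mu_0<\infty$, this holds because the product in (4) tends to $e^{-\mu_0x}$. For $\mu_0=\infty$, it holds because $\varphi(D_{vb})-\lambda_{vb}\to0$ in $L^2$ and $\ell_{vb}$ is the best $L^2$ predictor of $\lambda_{vb}$.

Under $z_i=a$ and $z_i=b$, row $i$ of $A$ has conditional laws $f=\bigotimes_v\mathrm{Ber}(p_v)$ and $f'=\bigotimes_v\mathrm{Ber}(p_v')$. All parameters are of order $\rho$. Outside $\Gamma_a\cup\Gamma_b$, they are $p_v=\rho\lambda_{iz_v}\ell_{va}$ and $p'_v=\rho\lambda_{iz_v}\ell_{vb}$.

Let $\mathrm{BC}=\sum\sqrt{ff'}$, $Q=\sqrt{ff'}/\mathrm{BC}$ and $Z=\log(f/f')$. By Jensen's inequality,
$$\sum\min(f,f')=\mathrm{BC}\cdot\mathbb E_Qe^{-|Z|/2}\ge\mathrm{BC}\cdot e^{-\mathbb E_Q|Z|/2}.$$
Expanding in $\rho$ gives $\mathrm{Var}_QZ=O(d)$ and
$$\log\mathrm{BC}=-\tfrac12\sum_v\big(\sqrt{p_v}-\sqrt{p'_v}\big)^2+o(d),$$
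$$\mathbb E_QZ=\sum_v\Big(\sqrt{p_vp'_v}\log\frac{p_v}{p'_v}-p_v+p'_v\Big)+o(d).$$
Apply Lemma 7(a) conditionally on row $i$ of $\Lambda$. W.h.p., $\log\mathrm{BC}=-d\theta_i(1-\gamma^2)+o(d)$. Also $\mathbb E_QZ=o(d)$ w.h.p., because its summand is antisymmetric in $(p_v,p'_v)$. The Bayes error is therefore at least
$$\frac1{2k}\,\mathbb E\,e^{-d\theta_i(1-\gamma^2)-o(d)}=e^{-(1+o(1))\mathcal E_n}.$$

### B.4 The Case $\mu_0=0$

Let $a$ be the true label and $N$ the neighbourhood of $i$. Reveal, in addition to $A$, every row of $\Lambda$ outside $N$. Consider the labels $b$ with $\Gamma_b\cap N=\emptyset$. For these labels, each $\lambda_{vb}$ with $v\in N$ multiplies only revealed entries in the likelihood. Up to a common factor, the likelihood of $z_i=b$ is thus
$$\mathcal L_b=\prod_{v\in N}\ell_{vb}\prod_{v\notin N\cup\{i\}}(1-\rho\lambda_{iz_v}\lambda_{vb}B_{bz_v}),$$
where $\ell_{vb}$ is the mean of (4) with $J=\Gamma_b$.

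Put $x_a=\kappa$, and $x_b=1$ for $b\ne a$. For each $b$, the following hold w.h.p.:

1. $\Gamma_b\cap N=\emptyset$.
2. $\sum_{v\in N}\bar\lambda_{bz_v}\sim d$ and $\sum_{v\in N}\lambda_{vb}\bar\lambda_{bz_v}\sim x_bd$.
3. The logarithm of the second product in $\mathcal L_b$ is $-\rho\sum_{v\ne i}\lambda_{iz_v}+o(\tau)$.

The first statement fails with probability $O(\mu)$. The second follows from $\mathbb E|\bar\lambda_{bb'}-1|\to0$, $\mathbb E\lambda_{va}\lambda_{vb}=x_b$ and Chebyshev's inequality. The error in the third is $O_{\mathbb P}(\mu+\rho d+\rho\sqrt n)$, and $\rho d=\rho^2n=\tau/m$.

Call $b$ *regular* if all three statements hold, with error terms that vanish slowly enough. W.h.p., $a$ and at least $k/2$ other labels of $\mathcal H$ are regular. Condition on such a pair $(\Lambda,N)$.

For regular $b$, let $\mathcal A_b(y)$ be the event that $j=\lfloor y\tau\rfloor$ vertices of $N$ have $D_{vb}=1$ and the rest have $D_{vb}=0$. Events with different $b$ involve disjoint vertex pairs, so they are independent.

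The means $p_v=\mathbb ED_{vb}$ are $O(\mu)$ and sum over $N$ to $(x_b+o(1))\tau$. Also $\mathbb P(D_{vb}=1)\ge p_v\mathbb P(D_{vb}=0)$. Uniformly for $y$ in compact subsets of $(0,\infty)$, we get
$$\mathbb P(\mathcal A_b(y))\ge e^{-(1+o(1))\sum_vp_v}\frac{(\sum_vp_v-Cj\mu)^j}{j!}=e^{-\tau\,\mathrm{kl}(y,x_b)+o(\tau)}.$$
On $\mathcal A_b(y)$, the expansions after (4) give
$$\log\mathcal L_b=\tau(y\log\kappa-\sigma^2)-\rho\sum_{v\ne i}\lambda_{iz_v}+o(\tau).$$
For fixed $\delta>0$, the Bayes rule therefore errs if $\mathcal A_a(y)$ occurs together with $\mathcal A_b(y+\delta)$ for some other regular $b\in\mathcal H$. Letting $\delta\to0$, its error is at least
$$\exp\big(-\tau\,\mathrm{kl}(y,\kappa)-(\tau\,\mathrm{kl}(y,1)-\log k)_+-o(\tau)\big).$$

Take $y=\kappa^{1/(1+t)}$, where $t\in(0,1]$ attains $\mathcal E_n$. By (1), $\tau\,\mathrm{kl}(y,1)\ge\log k$, with equality if $t<1$. The positive part thus equals $t(\tau\,\mathrm{kl}(y,1)-\log k)$. By (1) again, the bound is $e^{-\mathcal E_n-o(\tau)}$. This proves part (ii). ∎

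## C Proof of Theorem 2

**The estimator.** Fix a small $\eta>0$. For each vertex $i$:

1. Find a maximal family $\mathcal F_i$ of sets that are dense in $A^{-i}$ and have pairwise intersections of size at most $m/2$.
2. Give each $S\in\mathcal F_i$ the score
$$Y(S)=\begin{cases}\sum_vA_{iv}\mathbf 1\{D_v(S)\ge1\}&\text{if }\mu_0=0,\\ \sum_vA_{iv}\log\varphi(D_v(S))&\text{if }\mu_0>0.\end{cases}$$
3. Choose a set of largest score. Label $i$ by the member of $\mathcal F_1$ that shares more than $m/2$ vertices with it.

If these steps do not define a labeling with $k$ labels, output any labeling. Call an event *negligible* if its probability is $e^{-\omega(\mathcal E_n)}$. Since $\log k=O(\mathcal E_n)$, a union of $k$ uniformly negligible events is negligible.

**Accuracy of the families.** The complement of $\mathcal B$ is negligible. We have $G\le-cu$, by Assumption 2 if $L=1$ and by (3) otherwise. On $\mathcal B$, Lemma 6(b) then forces $q(S)\ge1-C\eta$ for every dense $S$. Since $q(S)\le|S|\max_b|S\cap\Gamma_b|/m^2$, each dense set differs from some cluster in at most $C\eta m$ vertices.

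For $i\notin S$, deleting $i$ lowers $T(S)$ by an amount between $0$ and $L=o(w)$. So sets dense in $A^{-i}$ are dense in $A$, and by Lemma 6(a) every cluster is dense in $A^{-i}$. On $\mathcal B$, it follows that for every $i$,
$$\mathcal F_i=\{S_1,\dots,S_k\}\quad\text{with}\quad|S_b\triangle\Gamma_b|\le C\eta m\ \text{ for all }b.\tag{6}$$
Step 3 then matches the families correctly.

Fix $i$, let $a=z_i$, and write $Y_b=Y(S_b)$. It remains to bound the probability that (6) holds and $Y_b\ge Y_a$ for some $b\ne a$. Note that (6) depends only on $A^{-i}$.

By a Chernoff bound, a given set of $O(\eta m)$ vertices has total degree $O(\eta md)$ outside an event of probability $e^{-c_\eta md}$. There are $e^{O(m\log k)}$ such sets, and $d\gg\log k$. Outside a negligible event, (6) therefore implies
$$\sum_{v\ne i}|D_v(S_b)-D_{vb}|\le C\eta md\quad\text{for all }b.\tag{7}$$
Condition on $(\Lambda,A^{-i})$ such that (6), (7) and Lemma 7 with $\delta=\eta$ hold for all $b$. The $A_{iv}$ are then independent Bernoulli variables. The factor $p_0$ changes the sums below by only $O(\mu)$.

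**Case $\mu_0>0$.** We have
$$\mathbb P(Y_b\ge Y_a)\le\mathbb Ee^{(Y_b-Y_a)/2}\le\exp\sum_vP_{iv}\Big(\sqrt{\varphi(D_v(S_b))/\varphi(D_v(S_a))}-1\Big).$$
By (7), replacing $S_a,S_b$ with $\Gamma_a,\Gamma_b$ changes the sum by at most $C\rho\mu^{-1}\eta md=C\eta d$. Since $\mathbb E[\lambda\mid\hat\lambda]=\hat\lambda$,
$$\mathbb E\Big[\lambda\Big(\sqrt{\hat\lambda'/\hat\lambda}-1\Big)\Big]=\gamma^2-1.$$
By Lemma 7(a), the conditional error is at most $k\exp(-d\theta_i(1-\gamma^2)+C\eta d)$. Its expectation is at most $e^{-(1-C\eta)\mathcal E_n}$.

**Case $\mu_0=0$.** The event $|\theta_i-1|>\eta$ has probability at most $e^{-c_\eta k}$. It is negligible because $k\gg\tau$, so we exclude it. For bounded $s,s'\ge0$ and $X,X'\in\{0,1\}$,
$$e^{sX-s'X'}-1\le(e^s-1)X+(e^{-s'}-1)X'.$$
Together with (7) and Lemma 7(b), this gives
$$\mathbb Ee^{sY_b-s'Y_a}\le\exp\big(\tau(e^s-1)+\kappa\tau(e^{-s'}-1)+C\eta\tau\big).$$
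Let $t$ attain $\mathcal E_n$, and put $y=\kappa^{1/(1+t)}$ and $s=\log y$. Define $r$ by $e^{sr}=ke^{\tau(y-1)}$. Splitting according to whether $Y_a\le r$, the error is at most
$$e^{tsr}\,\mathbb Ee^{-tsY_a}+\sum_{b\ne a}e^{-(1-t)sr}\,\mathbb Ee^{sY_b-tsY_a}.$$
Since $\kappa e^{-ts}=y$, this is at most
$$2k^t\exp\big(t\tau(y-1)+\tau(y-\kappa)+C\eta\tau\big)=2e^{-\mathcal E_n+C\eta\tau}.$$

In both cases $R_n\le e^{-(1-C\eta)\mathcal E_n}$ for large $n$, and $\eta$ is arbitrary. ∎

## D Proof of Theorem 3

Auxiliary symbols in Appendices D and E are local to each appendix. We identify a graph $\alpha$ with its edge set, write $V(\alpha)$ for its vertex set, and put $A^\alpha=\prod_{e\in\alpha}A_e$. Let $D=\lfloor n^\delta\rfloor$.

### D.1 A Dual Certificate

Let $\mathbb E'$ denote expectation given the *unordered* entries of each row of $\Lambda$. Put $\theta_v=k^{-1}\sum_a\lambda_{va}$ and $\xi_v(a)=\lambda_{va}/\theta_v-1$. Under $\mathbb E'$, the rows $\xi_v$ are independent, bounded, uniformly permuted vectors with sum zero. Hence
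$$\mathbb E'\xi_v(a)\xi_v(b)=\eta_v(k\mathbf 1\{a=b\}-1),\qquad\eta_v=\frac{\sum_a\xi_v(a)^2}{k(k-1)}.\tag{8}$$
The variables $\theta_v$ and $k\eta_v$ are bounded, and converge in probability to $1$ and $\sigma^2$.

Write $P_{ij}=\rho\theta_i\theta_jK_{ij}$, where $K_{ij}=(1+\xi_i(z_j))(1+\xi_j(z_i))\in[c,C]$. Let $\bar K_{ij}=K_{ij}-1$. We call $\xi_i(z_j)$ and $\xi_j(z_i)$ the two *arcs* of the edge $\{i,j\}$. Define the tilted expectation $\mathbb E_\alpha[\cdot]=\mathbb E'[\,\cdot\,K^\alpha]/\mathbb E'K^\alpha$. Define $g_\beta$ by Möbius inversion from
$$\mathbb E_\alpha x=\sum_{\beta\subseteq\alpha}g_\beta.\tag{9}$$
Consider
$$X=\sum_{|\beta|\le D}g_\beta\prod_{e\in\beta}\frac{A_e-P_e}{1-P_e}.$$
For $|\alpha|\le D$, we have $\mathbb E[XA^\alpha]=\mathbb E[P^\alpha\sum_{\beta\subseteq\alpha}g_\beta]=\mathbb E[xA^\alpha]$. So $\mathbb E[xf]=\mathbb E[Xf]$ for every $f$ of degree at most $D$. The terms of $X$ are orthogonal given $(z,\Lambda)$, and $\mathbb Ex^2\ge1/(2k)$. By Cauchy–Schwarz, it suffices to prove
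$$2k\sum_{|\beta|\le D}N_\beta\le n^{-1/2},\qquad N_\beta=\mathbb E\Big[g_\beta^2\prod_{e\in\beta}\frac{P_e}{1-P_e}\Big].\tag{10}$$

Integrating $K_{ij}$ over $(z_j,\xi_j)$ gives $1$. Thus $\mathbb E_\alpha x$ is unchanged by deleting a leaf other than $1,2$. It is also unchanged by deleting a component that contains neither $1$ nor $2$. By symmetry of the labels, it vanishes unless $\alpha$ connects $1$ to $2$. Consequently $g_\beta=0$ unless $\beta$ is *admissible*: connected, containing $1$ and $2$, and with no other leaf.

### D.2 Shortening Paths

Fix an admissible $\beta$, and let $\chi=|\beta|-|V(\beta)|+1$. Its *branch vertices* are $1$, $2$ and the vertices of degree at least three. They cut $\beta$ into $s$ *segments*, which are paths or cycles. There are $s+1-\chi$ branch vertices, and summing their degrees gives $s\le3\chi+1$. Every admissible subgraph of $\beta$ is a union of segments.

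Consider a segment $S=v_0v_1\cdots v_l$, and fix the labels and rows of its endpoints. The integral of $K^S$ over the interior variables lies in $[c,C]$: bound one edge by constants, and integrate the others to $1$.

The arcs of $S$ split into two chains. One uses the rows of the odd-indexed vertices, and the other those of the even-indexed vertices. Each chain has one arc on every edge, and the chains use disjoint interior variables. Let $J_1$ and $J_2$ be the integrals of the products of their arcs.

A nonempty proper subset of a chain integrates to zero, because some interior variable occurs in exactly one of its arcs. So $K^S$ integrates to $(1+J_1)(1+J_2)$. Also, $K^{S'}$ integrates to $1$ for every proper subset $S'$ of $S$. Hence
$$\bar K^S\text{ integrates to }J_1+J_2+J_1J_2.\tag{11}$$

For consecutive vertices $i,v,v',j$ of $S$, equation (8) shows that $\xi_i(z_v)\xi_{v'}(z_v)\xi_{v'}(z_j)$ integrates over $(z_v,\xi_{v'})$ to $\eta_{v'}\xi_i(z_j)$. We may therefore delete $v,v'$ and join $i$ to $j$. This extracts a factor $\eta_{v'}$ from one chain and $\eta_v$ from the other.

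Repeat this $j_S$ times, until $S$ has length one or two. Loops and parallel edges are allowed. Let $Q_{S,1}$ and $Q_{S,2}$ be the products of the factors extracted from the two chains. Both are at most $1$ for large $k$. For a connected union $\alpha$ of segments, define
$$\omega(\alpha)=k^{|\alpha|/2-|V(\alpha)|+1}\prod_{S\subseteq\alpha}k^{j_S}(Q_{S,1}+Q_{S,2}).$$
We also allow $\alpha$ to be the single vertex $1$, for which $\omega=1$.

### D.3 Bounding the Coefficients

**Lemma 9.** *Let $\alpha\subsetneq\alpha'$ be connected unions of segments of $\beta$, where $\alpha'$ has $r$ more segments. Let $|f|\le1$ depend only on the labels of the branch vertices in $\alpha'$. Then*
$$\omega(\alpha)\,\big|\mathbb E_\alpha[f\bar K^{\alpha'\setminus\alpha}]\big|\le(2s)^{Cr}\omega(\alpha').$$

*Proof.* Apply (11) to the $r$ new segments and shorten them. This gives $3^r$ terms, each with a prefactor at most $\prod_S(Q_{S,1}+Q_{S,2})$. Each term is the expectation of $f$ times a product of arcs. The product lives on a multigraph with $e'\le2r$ new edges and $v'\le3r$ new vertices, and it includes at least one arc of every new edge.

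Each deletion raises $e'/2-v'$ by one. So it suffices to bound each expectation by
$$(2s)^{Cr}k^{e'/2-v'}.\tag{12}$$

*Counting labels.* Condition on the labels in $\alpha$. Let $O$ be the set of labels of the branch vertices in $\alpha$ and of their neighbours in $\alpha$. Then $|O|\le4s+1$. The new vertices have independent uniform labels. The probability that they use exactly $\ell$ distinct labels outside $O$ is at most $(2s)^{Cr}k^{\ell-v'}$, because $v'-\ell$ of them must repeat a label or fall in $O$.

Fix such labels. Identify vertices with equal labels, and contract $\alpha$ and the labels of $O$ to a root, ignoring the other labels inside $\alpha$. The resulting graph is connected. A spanning tree supplies $\ell$ distinct unordered pairs of different labels. Each pair contains a label outside $O$ and is carried by a new edge. If $t$ of these pairs are carried by just one new edge, then $t\ge2\ell-e'$.

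On each of these $t$ edges, mark one arc $\xi_v(a)$ of the product. The entry $(v,a)$ occurs in no other arc of the product. Nor does it occur in $K^\alpha$: either $v$ is new, or $z_v\in O$ and so $a\notin O$.

*Integrating rows.* Given the labels, the rows are independent under $\mathbb E_\alpha$. Suppose row $v$ has $t_v\ge1$ marked entries, where $t_v\le2s$. Condition on its entries that occur in $K^\alpha$ or in unmarked arcs. There are at most $4s$ of these. We claim that the product of the marked entries has conditional mean at most $(Cs/\sqrt k)^{t_v}$ in absolute value.

For $k<16s$ this is trivial. Otherwise, the remaining entries are uniformly permuted and have average $O(s/k)$. Split their positions into $t_v$ blocks of size at least $k/(4s)$, each containing one marked position. Averaging over permutations within blocks replaces each marked entry by its block average. By Hoeffding's inequality for sampling without replacement, each block average has $L^{t_v}$ norm $O(\sqrt{t_vs/k}+s/k)=O(s/\sqrt k)$. Hölder's inequality proves the claim.

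Given the labels, the expectation is thus at most $(2s)^{Cr}k^{-t/2}\le(2s)^{Cr}k^{e'/2-\ell}$ in absolute value. Multiplying by the probability of $\ell$ and summing over $\ell\le3r$ gives (12). ∎

Multiply (9) by $\mathbb E'K^\alpha$ and apply Möbius inversion. For admissible $\alpha'\subseteq\beta$, we obtain
$$g_{\alpha'}\,\mathbb E'K^{\alpha'}=\mathbb E'[x\bar K^{\alpha'}]-\sum_{\alpha\subsetneq\alpha'}g_\alpha\,\mathbb E'K^\alpha\;\mathbb E_\alpha\bar K^{\alpha'\setminus\alpha}.$$
Only admissible $\alpha$ contribute. At most $s^r$ of them have $r$ fewer segments than $\alpha'$, and for these $\mathbb E'K^\alpha/\mathbb E'K^{\alpha'}\le C^r$. Lemma 9 bounds all the terms, the first one by taking $\alpha$ to be the vertex $1$.

Let $Y=(2s)^C$ absorb the constants per segment. We claim $|g_{\alpha'}|\le(4sY)^{r'}\omega(\alpha')$ when $\alpha'$ has $r'$ segments. By induction, the recursion gives this bound multiplied by at most $\frac14+\sum_{r\ge1}4^{-r}<1$. In particular,
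$$|g_\beta|\le(2s)^{Cs}\omega(\beta).\tag{13}$$

### D.4 Ending the Proof

Write $l=|\beta|$. We have $\mathbb E'K^\beta\le C^s$. Each deleted vertex has degree two, and the other vertices have total degree at most $4s$. In the expectation of $\omega(\beta)^2\prod_v\theta_v^{\deg v}$, each deleted pair of vertices therefore contributes
$$\mathbb E[\theta_v^2(k\eta_v)^2]\;\mathbb E\theta_v^2=\sigma^4+o(1),$$
up to an overall factor $C^s$. Since $0\le l-2\sum_Sj_S\le2s$, equation (13) gives
$$N_\beta\le(2D)^{C(\chi+1)}\big((\sigma^2+o(1))\rho\big)^lk^{2\chi-l}.\tag{14}$$
An admissible graph is specified by its multigraph of segments, their lengths, and its vertices other than $1,2$. So there are at most $(2D)^{C(\chi+1)}n^{l-\chi-1}$ admissible graphs with given $l\le D$ and $\chi$.

Put $k_0=n^{(1-\varepsilon)/2}$. If $k\le k_0$, the left side of (10) is at most
$$\frac{2k}n\sum_{\chi\ge0}(2D)^{C(\chi+1)}\Big(\frac{k^2}n\Big)^\chi\sum_{l\ge1}\Big(\frac{(\sigma^2+o(1))d}k\Big)^l.\tag{15}$$
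Choose $\delta$ so that $(2D)^C\le n^{\varepsilon/4}$. Then (15) is $O(n^{-1/2-\varepsilon/4})$.

If $k>k_0$, use also $|\mathbb E_\alpha x|\le2C^{|\alpha|}/k$, which gives $N_\beta\le(C\rho)^lk^{-2}$. Use this bound when $2\chi+2\ge l$, and (14) otherwise. In both cases,
$$N_\beta\le(2D)^{C(\chi+1)}(C\rho)^lk^{-2}k_0^{2\chi+2-l}.$$
We obtain (15) with $k_0$ in place of $k$ and a constant in place of $\sigma^2$. Since $d/k_0\to0$, inequality (10) follows again. ∎

## E Proof of Theorem 4

### E.1 Common Neighbours

Suppose $d\gg\sqrt{n\log n}$. The variable $n(P^2)_{ij}/d^2$ depends on $2k$ entries of $\Lambda$ with influence $O(1/k)$, and on $O(n)$ entries with influence $O(1/n)$. Since $k\gg\log n$, the bounded differences inequality gives (2) for all pairs w.h.p. Bernstein's inequality gives the same estimate for $(A^2)_{ij}$. Thresholding at $(1+\sigma^2/2)d^2/n$ then recovers the clusters exactly.

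This also covers $d\ge d_{\rm KS}$ when $k>n^{0.6}$. From now on $k\le n^{0.6}$. After deleting edges at random, we may assume $d=(1+\varepsilon)k/\sigma^2$.

### E.2 The Spectral Algorithm

Choose a constant $r_0$ with $\vartheta^2:=(1+\varepsilon)(1-2/r_0)>1$, and put $t=(\log n/k)^{1/5}$. Split the vertices at random into $r_0$ folds. For every two distinct folds, let $V$ be the complement of their union and $N=|V|$. Then:

1. Form $M=(A_V-\rho\mathbf 1\mathbf 1^\top)/\sqrt{\rho N}$, where $A_V$ is the graph induced on $V$.
2. From the eigenpairs $(\zeta_r,\mathbf x_r)$ of its $k$ largest eigenvalues, form $F=\sum_{r\le k}(\zeta_r-2)_+\mathbf x_r\mathbf x_r^\top$.
3. Rescale each nonzero column $F_l$ to norm $\sqrt N$, and clip its entries to $[-1/t,1/t]$. Call the result $\phi^l$.
4. Link two vertices $i,j\notin V$ if $\big|\sum_{v\in V}(A_{iv}-A_{jv})\phi_v^l\big|\le td$ for every $l$.

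Output the connected components of all the links.

Fix $V$. W.h.p. all clusters have $(1+o(1))N/k$ vertices in $V$. Let $\Xi=(\lambda_{va}-1)_{v\in V,a\in[k]}$. Let $\mathbf u_a$ be the normalized indicator of $\Gamma_a\cap V$, and put $\mathbf v_a=\Xi_{\cdot a}/(\sigma\sqrt N)$.

**Lemma 10.** *W.h.p., $\|F\|_{\rm F}^2\le Ck$, and all but $o(k)$ labels $a$ satisfy $\langle\mathbf v_a-\mathbf v_b,F\mathbf u_a\rangle\ge c$ for every $b\ne a$.*

*Proof.* We use two published bounds.

- [20, Theorems 4.4.5 and 4.6.1]. An $N_1\times N_2$ matrix with independent, centred, uniformly sub-Gaussian entries has norm $O(\sqrt{N_1}+\sqrt{N_2}+y)$ with probability at least $1-2e^{-y^2}$. If the entries have variance one and $N_1\ge N_2$, its singular values are $\sqrt{N_1}+O(\sqrt{N_2}+y)$ with the same probability.
- [19, Section 4]. A symmetric $N\times N$ matrix $H$ with independent, centred, bounded entries on and above the diagonal satisfies, for integers $p\ge1$,
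$$(\mathbb E\|H\|^{2p})^{1/2p}\le N^{1/p}\Big(2\max_i\big(\textstyle\sum_j\mathbb EH_{ij}^2\big)^{1/2}+C\sqrt p\,\max_{ij}\|H_{ij}\|_\infty\Big).$$

*The signal.* Apply the first bound to $\Xi$ and to the matrix $(\langle\mathbf u_a,\mathbf v_b\rangle)_{a,b}$. W.h.p. the Gram matrix of the $2k$ vectors $\mathbf u_a,\mathbf v_a$ is $I+o(1)$ in operator norm. Let $\Pi$ be the projection onto their span.

Up to a block-diagonal matrix of norm $O(m)$, the matrix $P_V/\rho-\mathbf 1\mathbf 1^\top$ has entries
$$\Xi_{iz_j}+\Xi_{jz_i}+\Xi_{iz_j}\Xi_{jz_i}.$$
Let $\Xi^{(a)}$ consist of the rows of $\Xi$ in $\Gamma_a$, and split vectors $\mathbf x,\mathbf y$ into blocks in the same way. The bilinear form of the last term is $\sum_{a,b}(\Xi^{(a)\top}\mathbf x^{(a)})_b(\Xi^{(b)\top}\mathbf y^{(b)})_a$. Its norm is therefore at most $\max_a\|\Xi^{(a)}\|^2$, which is $O(m+k)$ w.h.p. Since $\rho(m+k)/\sqrt d\to0$, we have in operator norm
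$$M=H+\Theta+o(1),\qquad H=\frac{A_V-P_V}{\sqrt{\rho N}},\qquad\Theta=\vartheta\sum_a(\mathbf u_a\mathbf v_a^\top+\mathbf v_a\mathbf u_a^\top).$$

*The noise.* Since $k\gg\log n$, w.h.p. every row of $P_V$ sums to $(1+o(1))\rho N$. Condition on a $\Lambda$ with all these properties. The second published bound, with $\log n\ll p\ll d$, shows that $\|H\|\le2+o_{\mathbb P}(1)$ and that each fixed moment of $\|H\|$ is bounded. In particular, $\|F\|_{\rm F}^2\le Ck$ w.h.p.

Let $c_r$ be the $r$-th moment of the semicircle law. We claim that for fixed $r$, uniformly over deterministic unit vectors $\mathbf x$,
$$\mathbb E\|\Pi(H^r-c_rI)\mathbf x\|^2\to0.\tag{16}$$

For the mean, expand $\mathbb EH^r$ over walks that use every edge at least twice. A walk shape with $v'$ vertices and $e'$ distinct edges contributes $O(n^{v'-1-e'}d^{e'-r/2})$ to each absolute row sum. This is $o(1)$ unless the walk traverses each edge of a tree exactly twice. There are $c_r$ such shapes, and each contributes $1+o(1)$ to the diagonal. Hence $\|\mathbb EH^r-c_rI\|\to0$.

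For the variance, note that flipping the pair $e=\{i,j\}$ adds $\pm(\rho N)^{-1/2}E_e$ to $H$, where $E_e=\mathbf e_i\mathbf e_j^\top+\mathbf e_j\mathbf e_i^\top$. Expand the resulting change of $\Pi H^r\mathbf x$, and sum the squared norms over $e$.

- A term $\Pi H^{r'}E_eH^{r''}\mathbf x$ with one factor $E_e$ gives $O(d^{-1})\|\Pi H^{r'}\|_{\rm F}^2\|H^{r''}\mathbf x\|^2$, which has mean $O(k/d)$.
- A term with two or more factors has mean $O(n/d^2)$, because $\sum_e\|E_e\mathbf y\|^2\le n\|\mathbf y\|^2$.

The Efron–Stein inequality bounds the total variance by $O(\rho(k/d+n/d^2))=O(k/n+1/d)$. This proves (16).

*The outliers.* Put $\mathbf w^\pm=\mathbf u_a\pm\mathbf v_a$. Then $\Theta\mathbf w^\pm=\pm\vartheta\mathbf w^\pm+o(1)$ and $\Theta=\Theta\Pi$. The errors below are in Euclidean norm, with probability bounds that are uniform in $a$.

Fix $\zeta>\vartheta+4$, and let $g=g(\zeta)=\sum_rc_r\zeta^{-r-1}$. By (16), the vector $\mathbf y=(\zeta-H)^{-1}\mathbf w^\pm$ satisfies $\Pi\mathbf y=g\mathbf w^\pm+o_{\mathbb P}(1)$. Therefore $(\zeta-M)\mathbf y=(1\mp\vartheta g)\mathbf w^\pm+o_{\mathbb P}(1)$, and
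$$\Pi(\zeta-M)^{-1}\mathbf w^\pm=\frac g{1\mp\vartheta g}\,\mathbf w^\pm+o_{\mathbb P}(1).$$

The coefficient equals $(\zeta\mp\vartheta-g(\zeta))^{-1}$. It is the Stieltjes transform of a probability measure $\pi_\pm$, namely the spectral measure at the endpoint of a half-line with potential $\pm\vartheta$ at that endpoint. Since $\vartheta>1$, the only mass of $\pi_\pm$ outside $[-2,2]$ is an atom of size $1-\vartheta^{-2}$ at $\pm(\vartheta+1/\vartheta)$.

The functions $(\zeta-\cdot)^{-1}$ with $\zeta>\vartheta+4$ span a dense subspace of the continuous functions on $[-\vartheta-3,\vartheta+3]$. This interval contains the spectrum of $M$ w.h.p. So for every continuous $f$,
$$\Pi f(M)\mathbf w^\pm=\Big(\int f\,d\pi_\pm\Big)\mathbf w^\pm+o_{\mathbb P}(1).$$
Take $f(y)=(y-2)_+$. The matrix $\Theta$ has at most $k$ positive eigenvalues, so Weyl's inequality gives $\|f(M)-F\|=o_{\mathbb P}(1)$. Since $\mathbf u_a=(\mathbf w^++\mathbf w^-)/2$,
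$$\Pi F\mathbf u_a=\tfrac12(\vartheta+\vartheta^{-1}-2)(1-\vartheta^{-2})(\mathbf u_a+\mathbf v_a)+o_{\mathbb P}(1).$$
For each $a$, the required inequality therefore holds w.h.p. for all $b\ne a$ at once. Markov's inequality bounds the number of exceptional $a$ by $o(k)$. ∎

### E.3 Ending the Proof

Condition on $A_V$ and on the rows of $\Lambda$ in $V$, and let $i\notin V$. Apply Bernstein's inequality to the edges of $i$, and then Hoeffding's inequality to its $k$ popularities. Outside an event of probability $Ce^{-ct^4k}=n^{-\omega(1)}$,
$$\Big|\sum_{v\in V}A_{iv}\phi_v^l-\rho\sum_{v\in V}\lambda_{vz_i}\phi^l_v\Big|\le\frac{td}2.\tag{17}$$
The factor $p_0$ adds a bias of only $O(d/(tk))=o(td)$. So w.h.p. (17) holds for all $i$, $l$ and $V$. Any two vertices lie in the union of some two folds, so all pairs in the same cluster are linked.

By Lemma 10, all but $o(k)$ labels $a$ satisfy both its conclusion and $\sum_{l\in\Gamma_a\cap V}\|F_l\|^2\le t^{-1/2}$. For such an $a$ and any $b\ne a$, Cauchy–Schwarz gives
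$$c\le\langle\mathbf v_a-\mathbf v_b,F\mathbf u_a\rangle\le t^{-1/4}\max_l\frac{|\langle\mathbf v_a-\mathbf v_b,F_l\rangle|}{\|F_l\|}.$$
Clipping changes a vector of norm $\sqrt N$ by at most $tN$ in $\ell_1$ norm. For some $l$, we therefore have
$$\rho\Big|\sum_{v\in V}(\lambda_{va}-\lambda_{vb})\phi_v^l\Big|\ge ct^{1/4}d-Ctd>2td.$$
By (17), this choice of $V$ links no vertex of $\Gamma_a$ to another cluster.

There are only $\binom{r_0}2$ choices of $V$. Hence, w.h.p., every output component is a union of clusters, and all but $o(k)$ clusters are themselves components. The loss is $o(1)$ w.h.p., and so also in expectation. ∎
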